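\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The price of closed-form nodal steps in two-phase methods\\
for control constrained elliptic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Box-constrained linear-quadratic elliptic control problems on a planar polygon are studied. For piecewise linear controls the $L^2$-projection onto the box has no closed form, and the heterogeneous ADMM of Song and Yu avoids it by mixing the consistent and the lumped mass matrix. We determine what avoiding it must cost. The schemes considered consist of gradient-type pointwise projections and active set maskings, joined by arbitrary linear operations that do not depend on the target or the starting point. Rates are worst-case over both. Let $\alpha$ be the Tikhonov parameter, $s$ the norm of the solution operator and $\kappa=1+s^2/\alpha$. In function space the best convergence factor per step is exactly $(\sqrt\kappa-1)/(\sqrt\kappa+1)=1-2\sqrt\alpha/s+O(\alpha)$. For the discretized problem the best mesh-independent factor is $1-\sqrt{2\alpha}/s+o(\sqrt\alpha)$ as $\alpha\to0$. Both statements hold for every symmetric uniformly elliptic operator with bounded coefficients and nonnegative potential, and the second for every shape-regular mesh family. Thus no choice of weights avoids an asymptotic loss of $\sqrt2$ in the number of steps. This loss is attained, with a large $\alpha$-dependent prefactor, by alternating ADMM with specially preconditioned active set steps. On uniform meshes the known bound for ADMM in the best diagonal metric loses a factor $2$.
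\end{abstract}

\section{Introduction}

This paper concerns the speed at which splitting methods can solve
\begin{equation}\label{P}
\left\{\begin{aligned}
&\min_{(y,u)\in H^1_0(\Omega)\times L^2(\Omega)}\ \frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2\\
&\qquad\text{s.t.}\quad Ly=u\ \text{ in }\Omega,\qquad a\le u\le b\ \text{ a.e. in }\Omega.
\end{aligned}\right.\tag{P}
\end{equation}
Here $a<b$ are real numbers, $\alpha>0$, $y_d\in L^2(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. A source term can be absorbed into $y_d$. We write $S=L^{-1}$, $s=\|S\|$ and $\kappa=1+s^2/\alpha$.

In function space, the alternating direction method of multipliers (ADMM) treats the box by a pointwise formula. Piecewise linear controls destroy this formula, because the mass matrix $M$ is not diagonal. Song and Yu \cite{SY} recover it by weighting one subproblem with $M$ and the other with the lumped mass matrix $W$. They prove an $o(1/k)$ bound for the best squared residual when the penalty is at most $\alpha/4$, and they use the primal-dual active set (PDAS) method \cite{BIK,HIK} as a second phase. Sparse and multi-level variants with $o(1/k)$ bounds are given in \cite{SYWZ,CSCY}. This raises a question. Can better weights, or a better combination of the two phases, make a method with closed-form nodal steps as fast as its function space model?

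We first recall what is known. Giselsson and Boyd \cite{GB} proved the factor
\[
q_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=1-\frac{2\sqrt\alpha}{s}+O(\alpha)
\]
for optimally relaxed ADMM on problems of condition number $\kappa$. They showed that it is tight for that algorithm, and they optimized it over diagonal metrics. With Wathen's inequality $M\le W\le4M$ \cite{Wa}, their result gives the factor $1-\sqrt\alpha/s+O(\alpha)$ for a method with nodal steps. Lower bounds for wider classes of methods are found in \cite{NY,AS,LL,ZW,Sh}. They are obtained by choosing a difficult objective or difficult matrices. They do not apply to \eqref{P}, where the box is fixed and the Hessian is a known compact perturbation of $\alpha$ times the identity.

We answer the question for the schemes of Definition \ref{def}. Their only nonlinear operations are pointwise projections and multiplications by the indicator of an inactive set, and each of these counts as one step. Linear operations are free and arbitrary, but must be chosen without knowledge of the target and the starting point. Let $q_{\rm FE}(\alpha)$ be the best worst-case linear convergence factor of such schemes that holds uniformly on all fine meshes. We prove the following.
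\begin{itemize}
\item In function space the best factor equals $q_0$, for every $L$ and every $\alpha$ (Theorem \ref{thm:fs}).
\item For the discretized problem (Theorems \ref{thm:lower} and \ref{thm:upper}),
\begin{equation}\label{main}
1-\frac{\sqrt{2\alpha}}{s}\ \le\ q_{\rm FE}(\alpha)\ \le\ 1-\frac{\sqrt{2\alpha}}{s}+o(\sqrt\alpha)\qquad\text{as }\alpha\to0 .
\end{equation}
\end{itemize}
So the answer is negative, and the exact asymptotic loss is $\sqrt2$. It is governed by the diagonal ratio $W_{ii}/M_{ii}=2$ and not by the spectral ratio $4$. In particular the upper bound improves on that of \cite{GB}, whose optimization over diagonal metrics is examined in Section \ref{sec:ex}.

These are worst-case statements, and the difficult targets have finely dispersed inactive sets. The lower bounds do not cover coefficients computed from the iterates, such as adaptive penalties, Krylov inner products or factorizations of the Newton matrix. The prefactor in the upper bound is independent of the mesh, the target and the starting point, but depends badly on $\alpha$.

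Several ideas are borrowed. Averaging a polynomial over random Boolean inputs is the symmetrization of Minsky and Papert \cite{MP}. Arjevani and Shamir \cite{AS} reduce lower bounds for data-independent methods to polynomial approximation. That singularities of an effective coefficient limit the speed of an iteration is known from computational homogenization \cite{MSM}. The polynomial in our preconditioner resembles those of local time stepping \cite{DG}, and the analysis of PDAS uses the norm gap of \cite{HIK}.

Section \ref{sec:fs} defines the schemes and treats function space. Section \ref{sec:fe} collects the finite element facts, and Section \ref{sec:disc} proves \eqref{main}. Section \ref{sec:ex} contains an example and Section \ref{sec:end} some closing comments. The following is assumed throughout.

\begin{assumption}\label{ass}
$\Omega\subset\mathbb R^2$ is a bounded polygonal domain, and $Ly=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+c_0y$ with $a_{ij},c_0\in L^\infty(\Omega)$, $c_0\ge0$, and $(a_{ij})$ symmetric and uniformly positive definite.
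\end{assumption}

Then $S$ is compact, self-adjoint and positive, with dense range in $L^2(\Omega)$. Comparison with the Laplacian on a square shows that its eigenvalues $s=s_1\ge s_2\ge\dots$ satisfy $s_m\le C/m$. We denote orthonormal eigenfunctions by $\phi_m$.

We use two classical inequalities of Chebyshev and Bernstein \cite{DL}. Let $T_k$ be the Chebyshev polynomial, and for $r>1$ let $\mathcal E_r=\{\theta\in\mathbb C:|\theta|+|\theta-1|<(r+r^{-1})/2\}$. If $\deg Q\le k$ and $|Q|\le1$ on $[0,1]$, then
\begin{equation}\label{cheb}
|Q(-t)|\le T_k(1+2t)\quad(t>0),\qquad |Q|\le r^k\ \text{ on }\mathcal E_r .
\end{equation}

\section{Two-phase schemes in function space}\label{sec:fs}

\subsection{The class of schemes}

To cover the discretized problem as well, let $U$ be the $L^2$ space of a finite measure, with inner product $\ip\cdot\cdot$ and norm $|\cdot|$. Let $J$ be the reduced cost, $A$ its Hessian in $U$, and $\|v\|_A^2=\ip{Av}v$. Let $u^*$ minimize $J$ over the box. For \eqref{P} we have $U=L^2(\Omega)$ and $A=\alpha+S^2$. For fixed $z$, the gradient $\nabla J(z)$ runs through a dense subset of $U$ as $y_d$ varies. Put
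\[
\Pi x=\max\{a,\min\{x,b\}\},\qquad \chi(x)=1_{\{a<x<b\}} .
\]

\begin{definition}\label{def}
A \emph{$k$-step scheme} starts from a feasible $z^0$. For $j=1,\dots,k$ it forms
\[
x^j=z^0-D_j\nabla J(z^0)+\sum_{i<j}B_{ji}v^i
\]
and then performs a \emph{projection} or a \emph{masking}:
\[
v^j=\Pi x^j-z^0\qquad\text{or}\qquad v^j=\chi(x^j)\sum_{i<j}C_{ji}v^i .
\]
The last step is a projection, and the output is $z^k=\Pi x^k$. Here $D_j$ is multiplication by a bounded positive function, and $B_{ji},C_{ji}$ are arbitrary bounded linear operators. The operators and the types of the steps may depend on everything except $y_d$ and $z^0$. The scheme \emph{has factor $\rho$} if
\[
J(z^k)-J(u^*)\le\rho^2\,\big(J(z^0)-J(u^*)\big)\qquad\text{for all $y_d$ and all feasible $z^0$.}
\]
The infimum of the factors of all $k$-step schemes is denoted by $\rho_k$.
\end{definition}

Since $\nabla J(u)=\nabla J(z^0)+A(u-z^0)$, a scheme may be restarted at any point $u=z^0+\sum_iB_iv^i$ without leaving the class. In particular $\rho_{k+l}\le\rho_k\rho_l$.

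\begin{remark}
Let $E_j$ be positive semidefinite and $E_j'$ arbitrary. Consider
\[
\nabla J(u^j)+\mu^{j-1}+E_j(u^j-z^{j-1})=0,\quad
z^j=\Pi(u^j+D_j\mu^{j-1}),\quad
\mu^j=\mu^{j-1}+E_j'(u^j-z^j),
\]
started with $\mu^0=-\nabla J(z^0)$. By induction, $u^j-z^0$ and $\mu^{j-1}-\mu^0$ are linear in the increments $z^i-z^0$, $i<j$. So this is a scheme. In the setting of Section \ref{sec:fe}, the heterogeneous ADMM of \cite{SY} with exact subproblem solves is the case
\[
E_j=\sigma W^{-1}M,\qquad D_j=1/\sigma,\qquad E_j'=\tau\sigma W^{-1}M .
\]
The class also allows other weights, parameter schedules, relaxation, momentum and linearization. Maskings give PDAS steps whose Newton systems are solved by a fixed linear iteration; see Algorithm \ref{alg}.
\end{remark}

The next lemma is the estimate of \cite{GB} for fully relaxed ADMM, which is the Peaceman--Rachford method \cite{LM}. We prove it in the form needed here.

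\begin{lemma}\label{lem:PR}
Let $0<\lambda<\lambda'$ and $\lambda\le A\le\lambda'$. Put $\sigma=\sqrt{\lambda\lambda'}$ and $q=(\sqrt{\lambda'}-\sqrt\lambda)/(\sqrt{\lambda'}+\sqrt\lambda)$. For $z^0\in U$ let $x^1=z^0-\nabla J(z^0)/\sigma$ and
\[
z^j=\Pi x^j,\qquad x^{j+1}=x^1+(\sigma-A)(\sigma+A)^{-1}\big(2(z^j-z^0)-(x^j-x^1)\big).
\]
Then $|z^k-u^*|^2+J(z^k)-J(u^*)\le C(\lambda,\lambda')\,q^{2k}|z^0-u^*|^2$.
\end{lemma}

\begin{proof}
The point $x^*=u^*-\nabla J(u^*)/\sigma$ satisfies $\Pi x^*=u^*$ and is fixed by the recursion. The map $2\Pi-1$ is nonexpansive, and $\|(\sigma-A)(\sigma+A)^{-1}\|\le q$. Hence $|z^k-u^*|\le|x^k-x^*|\le Cq^k|z^0-u^*|$. Since $\ip{x^k-z^k}{z^k-u^*}\ge0$,
\[
\sigma\ip{\nabla J(u^*)}{z^k-u^*}\le\ip{(x^k-x^*)-(z^k-u^*)}{z^k-u^*}\le|x^k-x^*|^2 .
\]
Taylor expansion of $J$ at $u^*$ finishes the proof.
\end{proof}

\subsection{Random inactive sets and the optimal factor}

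Fix $f\in U$ and a finite measurable partition of the underlying space. Let $\chi$ be the indicator of a union of cells, each chosen independently with probability $\theta$. Write $\E_\theta$ for the expectation, and set
\begin{equation}\label{F}
F(\chi)=\max_{v=\chi v}\ \big(2\ip fv-\|v\|_A^2\big).
\end{equation}

\begin{lemma}\label{lem:red}
If a $k$-step scheme has factor $\rho\le1$, then there is a polynomial $Q$ with $\deg Q\le k$, $Q(0)=0$ and
\[
|\E_\theta F-Q(\theta)|\le\rho\,\E_\theta F\qquad(0\le\theta\le1).
\]
\end{lemma}

\begin{proof}
Fix $\chi$, and let $v^*$ be the maximizer in \eqref{F}. Take $z^0=a+\frac{b-a}2\chi$. For $\delta>0$ choose $y_d$ such that
\[
-\nabla J(z^0)=\delta\chi f-(1-\chi)+e_\delta,\qquad|e_\delta|\le\delta^2 .
\]
We claim that $v^j/\delta\to\hat v^j$ in $U$ as $\delta\to0$, where
\begin{equation}\label{lin}
\hat v^j=\chi\Big(D_jf+\sum_{i<j}B_{ji}\hat v^i\Big)\qquad\text{or}\qquad\hat v^j=\chi\sum_{i<j}C_{ji}\hat v^i,
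\end{equation}
according to the type of the step. By induction, $x^j=\bar x^j+\delta(D_j\chi f+\sum_iB_{ji}\hat v^i)+o(\delta)$ with $\bar x^j=z^0-D_j(1-\chi)$. The function $\bar x^j$ equals $(a+b)/2$ where $\chi=1$ and is less than $a$ elsewhere. For a projection, the claim follows from dominated convergence and the Lipschitz continuity of $\Pi$. For a masking, it follows because $\chi(x^j)\to\chi$ in measure.

Feasibility gives $\ip{1-\chi}{z^k-z^0}\ge0$, so
\[
\limsup_{\delta\to0}2\delta^{-2}\big(J(z^0)-J(z^k)\big)\le2\ip f{\hat v^k}-\|\hat v^k\|_A^2=F-\|\hat v^k-v^*\|_A^2 .
\]
For bounded $v=\chi v$, the point $z^0+\delta v$ is feasible when $\delta$ is small. Hence $\liminf 2\delta^{-2}(J(z^0)-J(u^*))\ge F$. By assumption $J(z^0)-J(z^k)\ge(1-\rho^2)(J(z^0)-J(u^*))$, and therefore
\begin{equation}\label{loc}
\|\hat v^k-v^*\|_A^2\le\rho^2F .
\end{equation}
We have $\ip fv=\ip{Av^*}v$ whenever $v=\chi v$, and $F=\ip f{v^*}=\|v^*\|_A^2$. The Cauchy--Schwarz inequality now gives $|\ip f{\hat v^k}-F|\le\rho F$.

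By \eqref{lin}, $\ip f{\hat v^k}$ is a polynomial of degree at most $k$, without constant term, in the values of $\chi$ on the cells. A monomial involving $l$ distinct cells has expectation $\theta^l$. So $Q(\theta)=\E_\theta\ip f{\hat v^k}$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:fs}
For problem \eqref{P}, every $\alpha>0$ and every $k\ge1$,
\[
q_0^k\le\frac1{T_k(1+2\alpha/s^2)}\le\rho_k\le C(\alpha,s)\,q_0^k .
\]
\end{theorem}

\begin{proof}
The first inequality holds because $T_k(1+2\alpha/s^2)=(q_0^k+q_0^{-k})/2$. The last follows from Lemma \ref{lem:PR} and $J(z^0)-J(u^*)\ge\frac12\|z^0-u^*\|_A^2$.

For the middle one, consider a scheme with factor $\rho\le1$. Take $f=\phi_1$ and cells $\Omega_l$. If $v=\chi v$, then $\|Sv\|\ge s|(\phi_1,v)|$ and $(\phi_1,v)^2\le g\|v\|^2$ with $g=\|\chi\phi_1\|^2$. Hence
\begin{equation}\label{Fup}
F\le\frac g{\alpha+s^2g},
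\end{equation}
and Jensen's inequality gives $\E_\theta F\le\theta/(\alpha+s^2\theta)$. On the other hand $\E_\theta\|S\chi\phi_1\|^2=\theta^2s^2+\theta(1-\theta)\gamma$, where
\[
\gamma=\sum_ms_m^2\sum_l(1_{\Omega_l}\phi_1,\phi_m)^2\le\max_l\|1_{\Omega_l}\phi_1\|^2\sum_ms_m^2 .
\]
Insert $v=t\chi\phi_1$ in \eqref{F}, take expectations and optimize $t$. This gives $\E_\theta F\ge\theta/(\alpha+s^2\theta+\gamma)$.

With $Q$ from Lemma \ref{lem:red}, the polynomial $1-(\alpha+s^2\theta)Q(\theta)/\theta$ is therefore bounded by $\rho+\gamma/\alpha$ on $[0,1]$. Its degree is at most $k$, and it equals $1$ at $-\alpha/s^2$. Apply \eqref{cheb}, and refine the partition so that $\gamma\to0$.
\end{proof}

\section{Finite Element Approximation}\label{sec:fe}

Fix a shape-regular family of conforming triangulations of $\Omega$ with mesh size $h\to0$. Quasi-uniformity is not needed. Let $U_h\subset H^1_0(\Omega)$ be spanned by the hat functions $\varphi_i$ of the interior nodes, and put
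\[
M_{ij}=(\varphi_i,\varphi_j),\qquad w_i=\int_\Omega\varphi_i,\qquad W={\rm diag}(w_i),\qquad G=W^{-1}M .
\]
Let $S_h:L^2(\Omega)\to U_h$ be the Galerkin solution operator. It is self-adjoint, with $\|S_h\|\le s$ and $\|\nabla S_hy\|\le C\|y\|$. Also $\|S_h-S\|\to0$, because the Ritz projections converge strongly and $S:L^2\to H^1_0$ is compact. The discretized problem of \cite{SY} is
\begin{equation}\label{Ph}
\min_{u\in U_h}\ J(u)=\frac12\|S_hu-y_d\|^2+\frac\alpha2\|u\|^2\qquad\text{s.t.}\quad a\le u_i\le b\ \text{ for all }i.\tag{P$_h$}
\end{equation}

We apply Section \ref{sec:fs} to the set of nodes with weights $w_i$. Thus $\ip uv=\sum_iw_iu_iv_i$ and $|v|_4^4=\sum_iw_iv_i^4$, and projections and maskings act node by node. We have $\ip{Gu}v=(u,v)$ and
\[
A=G(\alpha+S_h^2),\qquad\nabla J(u)=Au-GS_hy_d .
\]
We write $\rho_k(h)$ for the optimal factor. The number $q_{\rm FE}(\alpha)$ is the infimum of all $q$ for which there are $C,h_0>0$ with $\rho_k(h)\le Cq^k$ for all $k\ge1$ and $h\le h_0$.

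For a set $I$ of interior nodes, let $\chi$ be its indicator and $U_I={\rm span}\{\varphi_i:i\in I\}$. Define $\Lambda$, self-adjoint for $\ip\cdot\cdot$, by
\[
\ip{\Lambda v}v=\sum_{\{i,j\}\subset I}M_{ij}(v_i-v_j)^2 .
\]
Part (iii) of the next lemma says that on $U_I$ the mass matrix is bounded below by its diagonal, up to a term that is small on restrictions of smooth functions.

\begin{lemma}\label{lem:mass}
\begin{enumerate}
\item[(i)] $M_{ii}=w_i/2$, $\ \frac14\le G\le1$, and $\ip{(1-G)v}v\le h^2\|\nabla v\|^2$. In particular $\alpha/4\le A\le\alpha+s^2$.
\item[(ii)] $G$ and $1-G$ have norm at most $1$ in the maximum norm. Moreover $|(1-G)v|_4\le\frac{\sqrt3}2|v|_4$ and $|Gv|_4\le|v|_4\le C\|v\|_{L^4(\Omega)}$.
\item[(iii)] $0\le\Lambda\le1-G\le\frac34$ on $U_h$, and $\|v\|^2\ge\frac12\ip{(1-\Lambda)v}v$ for $v\in U_I$.
\end{enumerate}
\end{lemma}

\begin{proof}
A triangle $K$ with nodal values $v_1,v_2,v_3$ contributes
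\begin{equation}\label{elem}
\frac{|K|}{12}\Big(\sum_iv_i^2+\Big(\sum_iv_i\Big)^2\Big)\ \text{ to }\|v\|^2,\qquad\frac{|K|}3\sum_iv_i^2\ \text{ to }|v|^2 .
\end{equation}
The difference is $\frac{|K|}{12}\sum_{i<j}(v_i-v_j)^2$. This proves (i), which is classical \cite{Wa}, and $\Lambda\le1-G$.

The maximum norm bounds follow from $M_{ij}\ge0$ and $\sum_{j\ne i}M_{ij}\le w_i/2$. Riesz--Thorin interpolation with (i) gives the operator bounds in $|\cdot|_4$. The last bound in (ii) is equivalence of norms on a reference triangle.

Finally, for $v\in U_I$ we have $\|v\|^2=\frac12|v|^2+\sum_{\{i,j\}\subset I}2M_{ij}v_iv_j$, and $2v_iv_j\ge-\frac12(v_i-v_j)^2$.
\end{proof}

\section{The optimal convergence factor for discretized problems}\label{sec:disc}

\subsection{The lower bound}

An isolated inactive node reacts to a load twice as strongly as its weight $w_i$ suggests, because $M_{ii}=w_i/2$. The next proof shows that this moves the pole at $-\alpha/s^2$ in the proof of Theorem \ref{thm:fs} to about $-\alpha/(2s^2)$.

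\begin{theorem}\label{thm:lower}
There is $\alpha_0>0$, depending only on $\Omega$ and $L$, such that for all $\alpha\le\alpha_0$ and all $k\ge1$,
\[
\liminf_{h\to0}\rho_k(h)\ge\Big(1-\frac{\sqrt{2\alpha}}s\Big)^k .
\]
\end{theorem}

\begin{proof}
Let $q=1-\sqrt{2\alpha}/s>0$, and suppose that $\rho_k(h)<q^k$ along a sequence $h\to0$. In Lemma \ref{lem:red} take single nodes as cells, and define $f$ by $\ip fv=(\phi_1,S_hv)$. Let $P_I$ be the orthogonal projection of $L^2(\Omega)$ onto $U_I$. Then
\begin{equation}\label{FI}
F=1-\min_{v\in U_I}\big(\|S_hv-\phi_1\|^2+\alpha\|v\|^2\big)=1-\alpha\big((\alpha+S_hP_IS_h)^{-1}\phi_1,\phi_1\big)\in[0,1].
\end{equation}

\textbf{The averaged projection is holomorphic.} Let $\pi_h:L^2(\Omega)\to U_h$ be the quasi-interpolation $(\pi_hg)_i=(g,\varphi_i)/w_i$ of \cite{Ca}. Then $\ip{\pi_hg}v=(g,v)$, so $\|\pi_hg\|\le|\pi_hg|\le\|g\|$. Also $\pi_hg\to g$ for $g\in C_c(\Omega)$, and hence for all $g\in L^2(\Omega)$. The function $v=P_Ig$ solves $v=\chi\pi_hg+\chi(1-G)v$. Therefore
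\begin{equation}\label{neu}
P_I=\sum_{n\ge0}\big(\chi(1-G)\big)^n\chi\pi_h .
\end{equation}
The $n$th term has norm at most $(3/4)^n$ in $L^2(\Omega)$, and its expectation is a polynomial in $\theta$ of degree at most $n+1$. Complexify $L^2(\Omega)$ and apply \eqref{cheb} to matrix elements. The polynomial $\mathcal P_h(\theta)=\E_\theta P_I$ then satisfies
\[
\|\mathcal P_h(\theta)\|\le\sum_{n\ge0}(3/4)^n(5/4)^{n+1}=20\qquad(\theta\in\mathcal E_{5/4}).
\]
Moreover $\mathcal P_h(0)=0$, and $M_{ii}=w_i/2$ gives
\[
\mathcal P_h'(0)=\sum_iP_{\{i\}}=2\pi_h .
\]
By Montel's theorem and a diagonal argument, a subsequence of $\mathcal P_h$ converges on $\mathcal E_{5/4}$ in the weak operator topology, with matrix elements converging locally uniformly. The limit $\mathcal P$ is holomorphic and bounded by $20$, with $\mathcal P(0)=0$ and $\mathcal P'(0)=2$. The ellipse contains the disc $|\theta|<1/80$. So Cauchy's estimates give an absolute constant $C$ with
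\begin{equation}\label{taylor}
\|\mathcal P(\theta)-2\theta\|\le C|\theta|^2\qquad(|\theta|\le1/160).
\end{equation}

\textbf{The limit of $\E_\theta F$.} Fix $\theta\in[0,1]$ and $g,g'\in L^\infty(\Omega)$. The $n$th term of \eqref{neu} contributes to $(P_Ig,g')$ a sum $\sum_iw_iZ_i$ with $|Z_i|\le\|g\|_\infty\|g'\|_\infty$. The variable $Z_i$ depends only on the values of $\chi$ within $n$ edges of node $i$. Node degrees are bounded, so the variance of this sum is at most a constant, depending on $n,g,g'$, times $\max_iw_i$. This tends to zero, and the tail of \eqref{neu} is uniformly small. Hence $(P_Ig,g')\to(\mathcal P(\theta)g,g')$ in probability. By density the same holds for all $g,g'\in L^2(\Omega)$.

Approximate $S$ by operators of finite rank and use $\|S_h-S\|\to0$. It follows that $\|S_hP_IS_h-S\mathcal P(\theta)S\|\to0$ in probability. Both operators are positive semidefinite, so \eqref{FI} yields
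\[
\E_\theta F\to1-\alpha\Phi(\theta),\qquad\Phi(\theta):=\big((\alpha+S\mathcal P(\theta)S)^{-1}\phi_1,\phi_1\big).
\]
The family $S\mathcal P(\theta)S$ is holomorphic and compact, and it vanishes at $0$. By the analytic Fredholm theorem \cite[Theorem VI.14]{RS}, $\Phi$ is meromorphic on $\mathcal E_{5/4}$.

\textbf{Location of a pole.} Let $\theta_0=-\alpha/(2s^2)$. For small $\alpha$, \eqref{taylor} gives $\|S\mathcal P(\theta)S-2\theta S^2\|\le C_0\alpha^2$ when $|\theta|\le2|\theta_0|$, with $C_0$ depending only on $s$. Put $c=2C_0/s^2$, and let $\Gamma$ be the circle $|\theta-\theta_0|=c\alpha^2$.

On $\Gamma$, the normal operator $\alpha+2\theta S^2$ has the eigenvalue $2s^2(\theta-\theta_0)$, of modulus $4C_0\alpha^2$. Since $s$ is isolated in the spectrum of $S$, its other spectral values have modulus at least a fixed multiple of $\alpha$. So for small $\alpha$ its inverse has norm $(4C_0\alpha^2)^{-1}$. A Neumann series gives
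\[
\Big|\Phi(\theta)-\frac1{2s^2(\theta-\theta_0)}\Big|\le\frac13\cdot\frac1{2s^2|\theta-\theta_0|}\qquad(\theta\in\Gamma).
\]
Hence $\oint_\Gamma\Phi\ne0$, and $\Phi$ has a pole $\theta_1\in\mathcal E_{5/4}$ with
\begin{equation}\label{pole}
|\theta_1|\le\frac\alpha{2s^2}+c\alpha^2 .
\end{equation}

\textbf{Conclusion.} Restarting gives $\rho_{nk}(h)<q^{nk}$ for every $n$. By Lemma \ref{lem:red} there are polynomials of degree at most $nk$ within $q^{nk}$ of $\E_\theta F$ on $[0,1]$. They are bounded by $2$, so for each $n$ a subsequence converges as $h\to0$. The limit $Q_n$ satisfies $|Q_n-(1-\alpha\Phi)|\le q^{nk}$ on $[0,1]$.

By \eqref{cheb}, the series $Q_1+\sum_n(Q_{n+1}-Q_n)$ converges locally uniformly on $\mathcal E_{1/q}$. Its sum is holomorphic and equals $1-\alpha\Phi$ on $[0,1]$. The identity theorem shows that $\theta_1\notin\mathcal E_{1/q}$. Thus $(q+q^{-1})/2\le1+2|\theta_1|$, that is,
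\[
4|\theta_1|\ge\frac{(1-q)^2}q\ge\frac{2\alpha}{s^2}\Big(1+\frac{\sqrt{2\alpha}}s\Big).
\]
This contradicts \eqref{pole} for small $\alpha$. All smallness conditions involved only the spectrum of $S$.
\end{proof}

\begin{remark}
For \eqref{Ph} one can take $e_\delta=0$ in Lemma \ref{lem:red}. Then $u^*=z^0+\delta v^*$ and $z^k=z^0+\delta\hat v^k$ for small $\delta$. So the obstruction is present arbitrarily close to a strictly complementary solution, with the active set already correct, and a warm start does not remove it. The error measure is not essential either. An estimate $|z^k-u^*|\le Cq^k|z^0-u^*|$, with $C$ independent of $k$ and $h$, gives \eqref{loc} with $\rho=2\sqrt\kappa\,Cq^k$. The same proof then shows $q\ge1-\sqrt{2\alpha}/s$ for $\alpha\le\alpha_0$.
\end{remark}

For a fixed accuracy and small $\alpha$, the same constant already appears on meshes with $h^2\ll\alpha$. The proof is in the appendix.

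\begin{proposition}\label{prop:mesh}
There are $C,h_0>0$ such that for $\alpha\le1$, $h\le h_0$ and $k\ge1$,
\[
\rho_k(h)\ge\frac1{T_k(1+\alpha/\|S_h\|^2)}-C\Big(\alpha+\frac{h^2}\alpha\Big).
\]
\end{proposition}

\subsection{A preconditioner for the Newton system}

A PDAS step solves $A_Iv^*=\chi f$, where $A_I=\chi A|_{U_I}$. The Chebyshev iteration on $[\alpha/4,\alpha+s^2]$ reaches accuracy $\epsilon$ with about $(s/\sqrt\alpha)\ln(2/\epsilon)$ maskings. We save a factor $\sqrt2$ by using $\Lambda$ to lift the lower end of the spectrum. Applying $\Lambda$ costs extra maskings, and a polynomial preconditioner of high degree makes that cost negligible.

\begin{proposition}\label{prop:inner}
For every $\eta>0$ there are $\alpha_1,c>0$ with the following property. Let $\alpha\le\alpha_1$, $h^2\le c\alpha$ and $0<\epsilon<1$. Then there is a sequence of at most
\[
(1+\eta)\frac s{\sqrt{2\alpha}}\ln\frac2\epsilon
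\]
multiplications by $\chi$, joined by linear operations independent of $I$ and $f$, that for all $I$ and $f$ returns $\tilde v\in U_I$ with $\|\tilde v-v^*\|_A\le\epsilon\|v^*\|_A$.
\end{proposition}

\begin{proof}
We work in $U_I$ with the inner product $\ip\cdot\cdot$. Let $X=\chi GS_h^2$. Then $\ip{Xv}v=\|S_hv\|^2$ and $0\le X\le s^2$. The adjoint of $S_h:U_I\to L^2(\Omega)$ is $\chi GS_h$, and $\Lambda\chi=\Lambda$. Lemma \ref{lem:mass} therefore gives
\begin{equation}\label{small}
\|X^{1/2}\Lambda X^{1/2}\|=\sup_{\|y\|=1}\ip{\Lambda GS_hy}{GS_hy}\le\sup_{\|y\|=1}\ip{(1-G)S_hy}{S_hy}\le C_1h^2 .
\end{equation}

Put $Y=2X/\alpha$ and $R=(1+Y)^{-1}$. By Lemma \ref{lem:mass}(iii), $A_I\ge\frac\alpha2(R^{-1}-\Lambda)>0$. The Woodbury identity and $\Lambda\le\frac34$ give
\[
\tfrac\alpha2A_I^{-1}\le R+R\Lambda^{1/2}(1-\Lambda^{1/2}R\Lambda^{1/2})^{-1}\Lambda^{1/2}R\le R+4R\Lambda R .
\]
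Using $R=1-YR$, \eqref{small} and $RYR\le R$, we get
\[
R\Lambda R\le2\Lambda+2RY\Lambda YR\le2\Lambda+(4C_1h^2/\alpha)R .
\]
Fix an integer $m\ge1$ and assume $16C_1h^2\le\alpha/m$. Then
\begin{equation}\label{inv}
\tfrac\alpha2A_I^{-1}\le(1+1/m)(R+8\Lambda).
\end{equation}

Define a polynomial $\psi$ of degree $m-1$ and a preconditioner $H$ by
\[
\psi(t)=s^2\,\frac{1-T_m(1-2t/s^2)}{2m^2t}+\frac1{m^3},\qquad H=\psi(X)+8\Lambda .
\]
On $[0,s^2]$ we have $m^{-3}\le\psi\le2$ and $t\psi(t)\le s^2(m^{-2}+m^{-3})$. Since $\psi(0)=1+m^{-3}$, we have $\psi\ge1$ near $0$. Hence $\psi(t)\ge(1+2t/\alpha)^{-1}$ on $[0,s^2]$ once $\alpha$ is small in terms of $m$ and $s$. Thus $R\le\psi(X)$, and \eqref{inv} bounds the spectrum of $HA_I$ from below. Since $A_I\le\alpha+X$, the spectrum is bounded above by
\[
\alpha\|H\|+\|X^{1/2}HX^{1/2}\|\le8\alpha+s^2(m^{-2}+m^{-3})+8C_1h^2 .
\]
For small $\alpha$ it therefore lies, for every $I$, in
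\[
[\lambda_-,\lambda_+]=\Big[\frac\alpha{2(1+2/m)},\ \frac{s^2(1+2/m)}{m^2}\Big].
\]
The Chebyshev iteration for this interval, preconditioned by $H$ and started at $0$, has relative error at most $2\exp(-2n\sqrt{\lambda_-/\lambda_+})$ in $\|\cdot\|_A$ after $n$ iterations. So it suffices to take
\[
n=\Big\lceil\frac{(1+2/m)s}{m\sqrt{2\alpha}}\ln\frac2\epsilon\Big\rceil .
\]

Each iteration uses one masking for the residual $r\in U_I$ and $m-1$ maskings for $\psi(X)r$. To apply $\Lambda$, split the edges between interior nodes into $\nu$ matchings, where $\nu$ depends only on the shape regularity. For one matching, let $E$ exchange the values at the two ends of each edge and put zero at unmatched nodes. Let $t=\chi Er$. For an edge $\{i,j\}$ of the matching,
\[
(Et-t)_i=\chi_i\chi_j(r_i-r_j).
\]
Multiplying by $M_{ij}/w_i$ and summing over the matchings gives $\Lambda r$. The total number of maskings is thus $n(m+\nu)$. Choose $m$ with $(1+2/m)(1+\nu/m)<1+\eta$, and then $\alpha_1$ small.
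\end{proof}

\subsection{A two-phase strategy that attains the bound}

Put
\[
\Xi(u)=u-\nabla J(u)/\alpha,\qquad N=1-A/\alpha=(1-G)-GS_h^2/\alpha .
\]
Thus $N$ is the linear part of $\Xi$, and $u^*=\Pi x^*$ with $x^*=\Xi(u^*)$. The following method has no switching rule. It alternates the two phases on a fixed schedule, and all its steps are of the forms in Definition \ref{def}.

\begin{algo}\label{alg}
Fix $n_1\ge1$ and $\epsilon\in(0,\frac14)$, and set $u=z^0$.
\begin{description}
\item[Step 1 (Phase I).] Replace $u$ by the result of $n_1$ steps of Lemma \ref{lem:PR} started at $u$, with $\lambda=\alpha/4$ and $\lambda'=\alpha+s^2$.
\item[Step 2.] Starting from $z=u$, repeat $z\leftarrow\Pi\big(\Xi(u)+(1-G)(z-u)\big)$ exactly $\lceil4\ln(1/\epsilon)\rceil$ times.
\item[Step 3 (Phase II).] Put $x=\Xi(z)$, $\hat z=\Pi x$ and $\chi=\chi(x)$. Compute $\tilde v$ by Proposition \ref{prop:inner} with $f=\alpha N(\hat z-z)$. Put $u^+=\hat z+\tilde v$.
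\item[Step 4.] Set $u=u^+$. After a prescribed number of cycles return $\Pi\,\Xi(u)$; until then go to Step 1.
\end{description}
\end{algo}

Step 3 is an inexact PDAS step. The next lemma shows that it is accurate unless many nodal values of $x^*$ lie at a distance from $a$ or $b$ comparable to the current error. Let $\omega(t)=\min\{t,1/t\}$ with $\omega(0)=0$, and for $e>0$ put
\[
\beta(e)=\Big(\sum_{c\in\{a,b\}}\sum_iw_i\,\omega\big(|x_i^*-c|/e\big)^4\Big)^{1/8}\le(2|\Omega|)^{1/8}.
\]

\begin{lemma}\label{lem:newton}
Under the hypotheses of Proposition \ref{prop:inner}, let $u$ be the result of Step 1 and $e=|u-u^*|>0$. Then
\[
|u^+-u^*|\le C_2\,(\epsilon+\beta(e))\,e ,
\]
where $C_2$ may depend on $\alpha$ but not on $h$, $\epsilon$, $n_1$, $y_d$ or $u$.
\end{lemma}

\begin{proof}
Constants have the stated dependence. By Lemma \ref{lem:mass}, the map in Step 2 contracts by $3/4$ in $|\cdot|$ and by $\sqrt3/2$ in $|\cdot|_4$. Let $\bar z$ be its fixed point. Since
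\[
\Xi(u)+(1-G)(\bar z-u)-x^*=(1-G)(\bar z-u^*)-GS_h^2(u-u^*)/\alpha ,
\]
the embedding $H^1_0\subset L^4$ gives $|\bar z-u^*|_4\le Ce$. The result $z$ of Step 2 satisfies $|z-\bar z|\le\epsilon|u-\bar z|\le C\epsilon e$. The operator $N$ is bounded in both norms, uniformly in $h$. With $\xi=N(\bar z-u^*)$ and $\xi'=N(z-\bar z)$ we get
\[
x-x^*=\xi+\xi',\qquad|\xi|_4\le Ce,\qquad|\xi'|\le C\epsilon e .
\]

Let $v^*$ solve the system of Step 3 exactly. Then $|v^*|\le C|\hat z-z|\le Ce$, so $|\tilde v-v^*|\le C\epsilon e$. The system can be written as $v^*=\chi N(\hat z+v^*-z)$. Hence $d=\hat z+v^*-u^*$ satisfies
\[
d=\chi Nd+r,\qquad r=\Pi x-\Pi x^*-\chi\cdot(x-x^*).
\]
This means $(1-\chi)d=(1-\chi)r$ and $\chi Ad=\alpha\chi r$. Therefore $|d|\le C|r|$.

It remains to estimate $r$. Write $\Pi t=a+(t-a)_+-(t-b)_+$. The kink at $c\in\{a,b\}$ contributes to $r_i$ only if $c$ lies in the closed interval between $x_i$ and $x_i^*$. Its contribution then has modulus at most $m_{c,i}:=|x_i^*-c|$, and $m_{c,i}\le|\xi_i|+|\xi_i'|$. Consequently
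\[
|r_i|\le4|\xi_i'|+\sum_{c\in\{a,b\}}m_{c,i}\,1_{\{m_{c,i}\le2|\xi_i|\}} .
\]
For $t,\zeta\ge0$ we have $t^21_{\{t\le\zeta\}}\le\omega(t)(1+\zeta^3)$. Use this with $t=m_{c,i}/e$ and $\zeta=2|\xi_i|/e$. H\"older's inequality with exponents $4$ and $4/3$ gives
\[
\sum_iw_i\,m_{c,i}^2\,1_{\{m_{c,i}\le2|\xi_i|\}}\le e^2\beta(e)^2\Big(|\Omega|^{3/4}+\big(2|\xi|_4/e\big)^3\Big)\le Ce^2\beta(e)^2 .
\]
Thus $|r|\le C(\epsilon+\beta(e))e$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\eta\in(0,1)$ there are $\alpha_1,c>0$ such that the following holds. For each $\alpha\le\alpha_1$ there is $C_{\alpha,\eta}$ with
\[
\rho_k(h)\le C_{\alpha,\eta}\Big(1-(1-\eta)\frac{\sqrt{2\alpha}}s\Big)^k\qquad\text{for all }k\ge1\text{ and }h^2\le c\alpha .
\]
No strict complementarity or regularity of the active set is assumed.
\end{theorem}

\begin{proof}
Run Algorithm \ref{alg}, using Proposition \ref{prop:inner} with $\eta/2$. Let $e_n$ be the error $|u-u^*|$ after Step 1 of cycle $n=0,1,\dots$. If some $e_n$ vanishes, so do all later errors, and we consider only the indices with $e_n>0$. Since $\epsilon+\beta$ is bounded, Lemmas \ref{lem:PR} and \ref{lem:newton} allow us to choose $n_1$, independently of $h$, $\epsilon$, $y_d$ and $z^0$, so that $e_0\le|z^0-u^*|$ and
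\[
e_{n+1}\le\min\big\{\tfrac12,\ \epsilon+\beta(e_n)\big\}\,e_n .
\]

The errors at least halve. So for every $t\ge0$ we have $\sum_n\omega(t/e_n)^4\le2\sum_{j\ge0}16^{-j}<3$. Summing over the nodes and the two bounds gives
\[
\sum_n\beta(e_n)^8\le6|\Omega| .
\]
Hence $\beta(e_n)>\epsilon$ in at most $n_0=6|\Omega|\epsilon^{-8}$ cycles, and $e_n\le(2\epsilon)^{n-n_0}e_0$.

For the final projection, the last argument in the proof of Lemma \ref{lem:PR}, with $\sigma=\alpha$, gives $J(\Pi\,\Xi(u))-J(u^*)\le C|u-u^*|^2$. Also $J(z^0)-J(u^*)\ge\frac\alpha8|z^0-u^*|^2$. So $n$ cycles and one projection form a scheme with factor $C_{\alpha,\epsilon}(2\epsilon)^n$. One cycle has at most
\[
K_\epsilon=n_1+4\ln\frac1\epsilon+2+\Big(1+\frac\eta2\Big)\frac s{\sqrt{2\alpha}}\ln\frac2\epsilon
\]
steps. Padding with unused steps gives $\rho_k(h)\le C'_{\alpha,\epsilon}(2\epsilon)^{k/K_\epsilon}$ for all $k$. Finally,
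\[
\lim_{\epsilon\to0}(2\epsilon)^{1/K_\epsilon}=\exp\Big(-\frac1{4+(1+\eta/2)s/\sqrt{2\alpha}}\Big)<1-(1-\eta)\frac{\sqrt{2\alpha}}s
\]
if $\alpha$ is small. It remains to fix a small $\epsilon=\epsilon(\alpha,\eta)$.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together prove \eqref{main}.

\section{An Example}\label{sec:ex}

Let $\Omega=(0,1)^2$ and $L=-\Delta$, so that $s=1/(2\pi^2)$. Use the uniform mesh with nodes $(i,j)/n$ and diagonals in direction $(1,1)$. We check that on this mesh the upper bound in \eqref{main} cannot be obtained by optimizing the bound of \cite{GB} over diagonal metrics.

Let $\phi$ be the nodal interpolant of $\phi_1$, and let $v_{ij}=e^{2\pi\mathrm i(i+j)/3}\phi_{ij}$. These two vectors have the same norm in every diagonal metric. On each triangle the three values of $v$ sum to $O(h)$. By \eqref{elem}, applied to real and imaginary parts, $\|v\|^2\to1/4$. Also $v\rightharpoonup0$, so $S_hv\to0$. Hence
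\[
\|\phi\|_A^2\to\alpha+s^2,\qquad\|v\|_A^2\to\alpha/4 .
\]
The condition number in any diagonal metric is therefore at least $4\kappa-o(1)$, and in the metric $W$ it is at most $4\kappa$. The table shows the resulting leading terms as $\alpha\to0$.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Setting & $1-\text{factor}$ & relative step count\\
\hline
best scheme in function space (Theorem \ref{thm:fs}) & $2\sqrt\alpha/s$ & $1$\\
best scheme with nodal steps, \eqref{main} & $\sqrt{2\alpha}/s$ & $\sqrt2$\\
bound of \cite{GB} in the best diagonal metric & $\sqrt\alpha/s$ & $2$\\
\hline
\end{tabular}
\end{center}

The proof of Lemma \ref{lem:PR} also works in the $M$-inner product, if $\Pi$ is replaced by the exact $M$-weighted projection. It then gives the factor $q_0$ on every mesh. So the loss in the second row is caused by requiring nodal steps. The two experiments in \cite{SY} have $\kappa\approx1.3$ and $\kappa\approx3.6$, and lie outside the asymptotic regime of the table.

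\section{Concluding Remarks}\label{sec:end}

For schemes with data-independent coefficients, we have found the optimal convergence factor for \eqref{P}, and the leading term as $\alpha\to0$ of the optimal mesh-independent factor for \eqref{Ph}. Closed-form nodal steps cost a factor $\sqrt2$, however the mass matrices are combined. Two questions remain open: the exact value of $q_{\rm FE}(\alpha)$ for fixed $\alpha$, and whether Theorem \ref{thm:upper} holds with a moderate prefactor.

\appendix
\section{Proof of Proposition \ref{prop:mesh}}

In this appendix $(s_m,\phi_m)$ are the $L^2$-normalized eigenpairs of $S_h$ on $U_h$, and $\phi=\phi_1$. By the min-max principle $s_m\le C/m$. Also $s_1=\|S_h\|\ge s/2$ for $h\le h_0$. Consider a scheme with factor $\rho\le1$. In Lemma \ref{lem:red} take single nodes as cells and $f=G\phi$, so that $\ip fv=(\phi,v)$.

Inequality \eqref{Fup} holds with $s_1$ in place of $s$ and $g=\|P_I\phi\|^2$. Lemma \ref{lem:mass}(iii) gives
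\[
g\le2\ip{(1-\Lambda)^{-1}\chi f}{\chi f}\le2|\chi f|^2+8\ip{\Lambda f}f .
\]
Here $|f|\le1$ and $\E_\theta\ip{\Lambda f}f\le\theta^2(G(1-G)\phi,\phi)\le\theta^2/4$. So $\E_\theta g\le2\theta(1+\theta)$, and Jensen's inequality yields, for $0<\theta\le1$,
\begin{equation}\label{A1}
\frac\theta{\E_\theta F}\ge\frac\alpha2(1-\theta)+s_1^2\theta .
\end{equation}

For the opposite bound we use $v=t\chi\phi$ in \eqref{F}. We have $\E_\theta(\phi,\chi\phi)=\theta$ and
\[
\E_\theta\|\chi\phi\|^2=\theta^2+\tfrac12\theta(1-\theta)|\phi|^2,\qquad
\E_\theta\|S_h\chi\phi\|^2=\theta^2s_1^2+\theta(1-\theta)\gamma .
\]
Here $|\phi|^2\le1+Ch^2$ by Lemma \ref{lem:mass}(i). Writing $\phi(i)$ for nodal values,
\[
\gamma=\sum_ms_m^2\sum_iw_i^2\,\phi(i)^2\,(G\phi_m)(i)^2\le Ch^2\,|\phi|_4^2\sum_ms_m^2|\phi_m|_4^2 .
\]
Ladyzhenskaya's inequality gives $|\phi_m|_4^2\le C\|\phi_m\|\,\|\nabla\phi_m\|\le Cs_m^{-1/2}$. Hence $\gamma\le Ch^2\sum_mm^{-3/2}\le Ch^2$. Optimizing $t$ yields
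\begin{equation}\label{A2}
\frac\theta{\E_\theta F}\le\frac\alpha2(1+\theta)+s_1^2\theta+Ch^2 .
\end{equation}

By \eqref{A1} and \eqref{A2}, $\theta/\E_\theta F$ equals $\alpha/2+s_1^2\theta$ up to a relative error of at most $\varepsilon=C(\alpha+h^2/\alpha)$. We may assume $\varepsilon\le\frac12$, since otherwise the claim is trivial with a larger constant. The polynomial $1-(\alpha/2+s_1^2\theta)Q(\theta)/\theta$ is then bounded by $\rho+4\varepsilon$ on $[0,1]$. Its degree is at most $k$, and it equals $1$ at $-\alpha/(2s_1^2)$. The claim follows from \eqref{cheb}. \qed

\end{document}
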